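# Smoothness in the Canadian Traveller Problem with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning-augmented $k$-Canadian Traveller Problem of Bampis, Escoffier and Xefteris, one wrongly predicted edge can force a competitive ratio linear in $k$. We ask on which graphs, and how well, the ratio can be bounded in terms of the number $\eta$ of wrong predictions alone.

A minor-closed class admits such a bound exactly when it excludes some $K_{2,p+1}$. For $K_{2,p+1}$-minor-free graphs, $p\ge2$, we determine all bounds that deterministic algorithms can achieve, up to a factor polynomial in $p$. Consistency $1+\epsilon$ can be combined with a nondecreasing ratio $R(\eta)$ if $\sum_i 1/R(2^i)\le c_0\epsilon/p^4$, for an absolute constant $c_0$, and only if $\sum_i 1/R(2^i)\le 35\epsilon/p$. Thus a ratio of order $\log\eta\,(\log\log\eta)^2$ is achievable, and one of order $\log\eta\,\log\log\eta$ is not. Consistency multiplies the deterministic ratio by $1/\epsilon$. With randomization it costs only an additive term $\Theta(p/\epsilon)$.

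## 1 Introduction

The Canadian Traveller Problem of Papadimitriou and Yannakakis [11] models route planning in an unreliable network. A traveller knows a connected undirected graph $G=(V,E)$ with nonnegative edge costs $c$, and must walk from $s$ to $t$. An unknown set $F$ of edges is blocked, but some $s$–$t$ path is open. The traveller *sees* the state of an edge on visiting one of its endpoints. The competitive ratio compares the (expected) distance walked with the cost $OPT$ of a shortest open path. In $k$-CTP [3], at most $k$ edges are blocked.

Westphal [12] showed that the best deterministic ratio is $2k+1$. Better bounds are known on restricted graphs. Bergé and Salaün [6] obtained $\sqrt2k+O(1)$ when the maximum $(s,t)$-cut has bounded size. Beaudou et al. [4] obtained ratio $9$ on outerplanar graphs with unit costs, and a lower bound of $\Omega(\log k/\log\log k)$ on outerplanar graphs with arbitrary costs. Bergé et al. [5] showed that the ratio is $\Theta(\sqrt k)$ on solid grids with unit costs.

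Bampis, Escoffier and Xefteris [1] placed the problem in the learning-augmented framework [10]. The traveller receives a set $B$ of edges predicted to be blocked, with $|B|,|F|\le k$. The *error* is $\eta=|B\triangle F|$. An algorithm is *$(1+\epsilon)$-consistent* if its ratio is at most $1+\epsilon$ when $\eta=0$. Its *robustness* is its ratio over all instances. They showed that consistency $1+\epsilon$ forces robustness $\Omega(k/\epsilon)$, with or without randomization. They also showed that $\eta=1$ already forces a ratio of at least $k$. For this reason they set aside *smoothness*, the usual goal that the ratio should grow gradually with the error. Error-dependent bounds are known for the different problem of finding a hidden target from distance predictions [2].

Every lower bound in [1] uses the same graph, namely $k+1$ disjoint $s$–$t$ paths of two edges each, which is $K_{2,k+1}$. This suggests a question that does not seem to have been studied. *Is this graph the only obstacle to smoothness? If it is excluded, which dependences on the error are possible?*

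### 1.1 Our Contribution

For $p\ge2$, let $\mathcal G_p$ be the class of graphs with no $K_{2,p+1}$ minor, with arbitrary costs and terminals. Outerplanar graphs lie in $\mathcal G_2$. A *profile* is a nondecreasing function $R:\{1,2,\dots\}\to[1,\infty]$. An algorithm is *$R$-smooth* if its ratio is at most $R(\eta)$ whenever the error is $\eta\ge1$, however large $k$ is. Put
$$\Sigma(R)=\sum_{i\ge0}\frac1{R(2^i)}.$$

Section 3 contains the main results, summarized in Table 1. The number $\Sigma(R)$ decides which profiles deterministic algorithms can achieve. The algorithms are given $p$, but neither $k$ nor $\eta$.

**Table 1.** Smoothness of $(1+\epsilon)$-consistent algorithms on $\mathcal G_p$, for $0<\epsilon\le1$.

| | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $R$ requires $\Sigma(R)\le35\epsilon/p$ (Theorem 1) | $R$, if $\Sigma(R)\le c_0\epsilon/p^4$ (Theorem 2) |
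| Randomized | $R(2)\ge(p-1)(1+1/\epsilon)$ ([1]) | $R+32p/\epsilon$, if $\Sigma(R)\le c_0/p^4$ (Theorem 3) |

For example, ratio $O(p^4\epsilon^{-1}\log(2\eta)(\log\log(4\eta))^2)$ is achievable. No deterministic algorithm has ratio $O(\log(2\eta)\log\log(4\eta))$, even on outerplanar graphs and with no consistency requirement.

A series appears because an open edge that is predicted blocked can stay unnoticed. To guard against $2^i$ such edges, the traveller must inspect the graph at about $i$ length scales. A single budget has to be shared among all scales before any error has been seen.

Section 4 treats the case where a bound on $\eta$ or $k$ is known (Table 2). It also shows that excluding some $K_{2,q}$ characterizes the minor-closed classes that admit smoothness.

**Table 2.** Best ratio of $(1+\epsilon)$-consistent algorithms on $\mathcal G_p$.

| | Constant error | $\eta\le H$, $p$ fixed | Robustness, $p$ fixed |
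|---|---|---|---|
| Deterministic | $\Theta(p/\epsilon)$ | $\Theta(\epsilon^{-1}\log H)$ | $\Theta(\epsilon^{-1}\log k)$ |
| Randomized | $\Theta(p/\epsilon)$ | $O(\epsilon^{-1}+\log H)$ | $O(\epsilon^{-1}+\log k)$ |

Several ideas come from earlier work. Interrupting a search to try the predicted path is from [1]. Discarding vertices that are cut off from $t$, and recursive outerplanar lower bounds, appear in [4]. Our rule for choosing where to work next is in the spirit of the generalized work function algorithm [7]. Feinerman and Korman [8] found a summability criterion of the same form for a different problem, search by an unknown number of agents.

## 2 Preliminaries

### 2.1 Notations

Throughout, $p\ge2$, $0<\epsilon\le1$, and logarithms are to base two. Unless stated otherwise, $G\in\mathcal G_p$. This means that for any two disjoint connected vertex sets, at most $p$ further pairwise disjoint connected sets are adjacent to both.

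Let $P_{pred}$ be a shortest $s$–$t$ path in $G-B$, and let $c_{pred}$ be its cost, or $\infty$ if there is none. Our algorithms first visit everything reachable at zero cost. We may therefore assume $OPT\ge c_{\min}$, the least positive edge cost.

An *antichain* in a rooted tree is a set of vertices none of which is an ancestor of another.

### 2.2 Sweeps and doubling

The traveller maintains a tree $\tau$ rooted at $s$. Its edges are open, its vertices have been visited, and it does not contain $t$. Let $U$ be the vertex set of the component of $G-V(\tau)$ containing $t$. An edge is *trusted* if it is open and has an endpoint in $\tau$, or if it is predicted open and has not been seen blocked.

A *link* is a path whose first vertex, its *tail*, lies in $\tau$, and whose other vertices lie in $U$. A *sweep* uses all links up to a given cost whose first edge and later edges come from prescribed sets. Let $Z\subseteq U$ be the set of vertices these links reach. Fix cheapest links to the vertices of $Z$ so that, together with $\tau$, they form a tree.

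If $t\in Z$, the only *chosen link* is the one to $t$. Otherwise, let $U'$ be the component of $G[U\setminus Z]$ containing $t$. Keep the links to those vertices of $Z$ that have a neighbour in $U'$. The maximal ones are the chosen links. Once the traveller has walked them, the sweep can be *committed*, which adds them to $\tau$.

**Lemma 1.** *(a) Let $Y$ be a connected vertex set disjoint from a rooted tree in $G$. An antichain of the tree whose vertices all have neighbours in $Y$ has size at most $p$.*

*(b) A sweep has at most $p$ chosen links. Committing it replaces $U$ by $U'$, so all of $Z$ leaves $U$.*

*Proof.* (a) If the antichain has at least two vertices, their proper ancestors form a connected set. Every vertex of the antichain is adjacent to this set and to $Y$.

(b) The new tree contains all neighbours of $U'$ and no vertex of $U'$. The ends of the chosen links are leaves with neighbours in $U'$, so (a) applies. ∎

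**Lemma 2.** *Suppose that for each $\beta>0$ a deterministic procedure walks at most $\beta$, ends at $s$ or $t$, and reaches $t$ whenever $\eta\ge1$ and $\beta\ge A(\eta)\,OPT$, where $A\ge1$. Then some deterministic algorithm is $(1+\epsilon)$-consistent and $(12A/\epsilon)$-smooth.*

*Proof.* Run the procedure with budgets $c_{\min},2c_{\min},4c_{\min},\dots$. Once the budget exceeds twice the total edge cost, use depth-first search instead. Just before the first budget larger than $\epsilon c_{pred}/2$, try $P_{pred}$, and return to $s$ if it is blocked. The earlier runs cost at most $\epsilon c_{pred}$, which gives consistency.

Let $\beta$ be the first budget that is at least $A(\eta)OPT$, so $\beta\le2A(\eta)OPT$. The runs cost at most $2\beta$ in total. If $P_{pred}$ is tried, this costs at most $2c_{pred}<4\beta/\epsilon$. The sum is at most $6\beta/\epsilon$. ∎

## 3 Tradeoffs between consistency and smoothness

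Section 3.1 treats deterministic algorithms and Section 3.2 randomized ones.

### 3.1 Tradeoffs for deterministic algorithms

**Theorem 1.** *If a deterministic algorithm is $(1+\epsilon)$-consistent and $R$-smooth on $\mathcal G_p$, then $\Sigma(R)\le35\epsilon/p$. For $\epsilon=1$ the consistency assumption is not needed. For $p=2$ the bound already holds on outerplanar graphs.*

*Proof.* **The instance.** Fix $n\ge1$ and put $\gamma=\epsilon/p$. Start with an edge $st$ of cost $1$ and level $0$. A *ladder* on an edge $uv$ of level $i-1$ consists of

- a new path $u=v_0,v_1,\dots,v_{14}=v$, whose edges have level $i$ and cost $\gamma4^{-i}$;
- six *rungs* $v_qv_{14-q}$, $1\le q\le6$, of cost $0$.

To build a *wing*, put a ladder on $st$ and delete its vertex $v_7$. Then, for $i=1,\dots,n-1$, put a ladder on every edge of level $i$. The graph $G$ consists of $st$ and $p$ wings. The prediction $B$ is the set of rungs, so $|B|\le p\,14^n$.

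For $p=2$ the graph is outerplanar. So is the graph $G_o$ formed by $st$, one wing, and a new vertex $o$ adjacent to $s$ and $t$. Suppose $G\notin\mathcal G_p$. Then there are disjoint connected sets $X,Y$ and $p+1$ other vertices adjacent to both. If each of $X,Y$ contains a terminal, two of these vertices lie in one wing, and together with $o$ they give a $K_{2,3}$ minor of $G_o$. Otherwise one set, say $Y$, avoids both terminals, so it lies in one wing along with its neighbours. Merging the inner vertices of the other wings into $o$ again gives a $K_{2,3}$ minor of $G_o$. Both cases contradict outerplanarity, so $G\in\mathcal G_p$.

**What the traveller sees.** Run the algorithm with $F=B$. The only way to $t$ is then the edge $st$. Stop just before the move that brings the distance walked to $1$ or more. The distance walked so far is less than $1$, and by consistency it is at most $\epsilon$. Fix a wing in which the traversed edges have total cost at most $\gamma$.

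Call an edge of this wing *crossed* if it has been traversed, or if all 14 path edges of its ladder are crossed. Let $t_i$ and $m_i$ count the traversed and the crossed edges of level $i$. Then $m_i\le t_i+m_{i+1}/14$ and $\sum_it_i4^{-i}\le1$. Hence
$$\sum_i m_i4^{-i}\le 7/5,\qquad\text{and in particular } m_1\le5 .$$
Everything built on an edge meets the rest of $G$ only at the ends of that edge, and all rungs are blocked. So if an inner vertex $v_q$ of a ladder has been visited, the ladder's path from $v_q$ to $v_0$ or to $v_{14}$ consists of crossed edges.

**Hidden paths.** Let $P_0=st$. Obtain $P_i$ from $P_{i-1}$ by replacing each edge of level $i-1$ by a route through its ladder. Suppose that ladder has $m$ crossed edges.

- If $m\le5$, use the first $m+1$ edges, the rung $v_{m+1}v_{13-m}$, and the last $m+1$ edges. This rung has not been seen.
- If $m\ge6$, use all 14 edges. This case does not arise at level 1.

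Either way at most $2m+2$ edges of level $i$ are used. Let $P_i$ have $4^io_i$ edges of level $i$, so that it costs $\gamma o_i$ for $i\ge1$. Then $o_0=1$ and $o_i\le o_{i-1}/2+2m_i4^{-i}$. Summing gives
$$o_1+\dots+o_n\le7. \tag{1}$$
The path $P_1$ has one rung, and $P_i$ has at most $\sum_{j<i}4^jo_j\le2^{2i+1}$ rungs.

Now open the rungs of $P_i$. None of them has been seen, so the algorithm makes the same moves, including the one before which we stopped. It therefore pays at least $1$, while $OPT\le\gamma o_i$. Thus $1/R(1)\le\gamma o_1$ and $1/R(2^{2i+1})\le\gamma o_i$. Since $n$ is arbitrary, (1) and monotonicity give
$$\Sigma(R)\le\frac3{R(1)}+2\sum_{i\ge1}\frac1{R(2^{2i+1})}\le35\gamma. \qquad ∎$$

We now describe the procedure SEARCH$(D,T)$ behind the upper bound. The parameter $D$ is a guess for $OPT$. The parameter $T\ge64$ is a power of two that determines how many errors are tolerated.

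The procedure imitates a wave spreading from $s$. By Lemma 1 the wave has at most $p$ fronts, but one traveller has to serve them all. A bound on the number of fronts does not suffice by itself, since deterministic traversal of layered graphs of width $p$ has ratio exponential in $p$ [9]. We let distant fronts drift slightly out of step, and use the excluded minor again to bound the effect of the drift.

Rescale the costs so that $D=T/100$, and put
$$L=1+\log T,\qquad\alpha=4000p^3L .$$
Each vertex of $\tau$ has an integer *label* $\ell$, with $\ell(s)=0$. An open edge $e=uv$ with $u\in\tau$ and $v\in U$ is *pending*, and its tail is $u$. Its *class* is the least $j\ge0$ with $c(e)\le2^j$. Its *due time* is the least odd multiple of $2^j$ that is at least $\ell(u)+2^j$. The due time determines the class, and
$$\ell(u)+2^j\le\operatorname{due}(e)<\ell(u)+3\cdot2^j. \tag{2}$$

Two pending edges with the same due time $a$ are *related* if

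- their tails are equal, or one tail is an ancestor of the other; or
- $a$ is odd and their tails are joined by a trusted path of cost at most $3$.

A *batch* is a connected component of this relation. Let $d$ denote distance in the graph of edges seen to be open so far.

> **Algorithm 1: SEARCH$(D,T)$**
>
> Start with $\tau=\{s\}$, and stop as soon as $t$ is visited. While some pending edge has due time at most $T$, repeat:
>
> 1. Let $x$ be the current position. Among these edges choose $e$ minimizing $\alpha\operatorname{due}(e)+d(x,\operatorname{tail}(e))$. Put $a=\operatorname{due}(e)$, and walk to $u=\operatorname{tail}(e)$.
> 2. Compute a sweep. If $a$ is even, its links are the edges of the batch of $e$. If $a$ is odd, they are the trusted links of cost at most $1$ that start with an edge of this batch.
> 3. Walk from $u$ along each chosen link and back. If a blocked edge *interrupts* the walk, return to $u$ and discard the sweep. Leave the loop at the $T$-th interruption.
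> 4. If $a$ is odd and some pending $f$ now has $\alpha\operatorname{due}(f)+d(u,\operatorname{tail}(f))<\alpha a$, discard the sweep.
> 5. If the sweep was not discarded, commit it and give the new vertices label $a$.
>
> Return to $s$.

It remains to specify the routes in line 3. Give each tree edge the weight $\ell(\text{child})-\ell(\text{parent})$, and let $\rho(x,y)$ be the weight of the tree path between $x$ and $y$. By (2), a link costs at most the weight of its first edge. A downward tree path can also start inside a link of class $0$, which adds at most $1$. Hence
$$\text{the tree path between }x\text{ and }y\text{ costs at most }\rho(x,y)+2. \tag{3}$$

Group the tails of a class-$j$ batch by their highest ancestor among these tails. By Lemma 1(a) there are at most $p$ groups, and if $j\ge1$ there is only one. By (2) and (3), each group has tree diameter at most $4\cdot2^j$. So every tail is joined to $u$ by a trusted path of cost at most $7p$ if $j=0$, and by a tree path of cost at most $4\cdot2^j$ if $j\ge1$. Line 3 uses these routes, and costs at most $16p^22^j$. It can be interrupted only if $j=0$, and each interruption reveals a new error.

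The following proposition is proved in Appendix A.

**Proposition 1.** *SEARCH$(D,T)$ walks $O(p^4D\log T)$. It reaches $t$ if $OPT\le D$ and $\eta\le T/8$.*

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, whenever $\Sigma(R)\le c_0\epsilon/p^4$, some deterministic algorithm is $(1+\epsilon)$-consistent and $R$-smooth on $\mathcal G_p$.*

*Proof.* We apply Lemma 2 with $A=\epsilon R/12$. Since $R(1)\ge1/\Sigma(R)$, we have $A\ge1$ if $c_0\le1/12$.

Let $H_0=1$ and $H_r=2^{2^{r-1}}$ for $r\ge1$. Given $\beta$, run SEARCH$(\beta/A(H_r),\,32H_{r+1})$ for every $r$ with $H_r\le|E|$ and $A(H_r)<\infty$. If $H_r\le\eta\le H_{r+1}$ and $\beta\ge A(\eta)OPT$, then run $r$ reaches $t$.

The total cost is
$$O\Big(\frac{p^4\beta}\epsilon\Big)\sum_{r\ge0}\frac{2^r}{R(H_r)} .$$
For $r\ge2$, each of the $2^{r-2}$ indices $i\in(2^{r-2},2^{r-1}]$ satisfies $1/R(2^i)\ge1/R(H_r)$. So the last sum is at most $4\Sigma(R)$, and the cost is at most $\beta$ when $c_0$ is small enough. ∎

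For each fixed $p$, Theorems 1 and 2 match up to a constant factor. Closing the gap between $p$ and $p^4$ remains open.

### 3.2 Randomized bounds and algorithms

By [1, Theorem 3] and its proof, a randomized $(1+\epsilon)$-consistent algorithm has ratio at least $k+k/\epsilon$ on $K_{2,k+1}$, on instances with error at most $2$. Since $K_{2,p}\in\mathcal G_p$, a term of order $p/\epsilon$ is unavoidable. We show that consistency costs no more than this.

**Theorem 3.** *If $\Sigma(R)\le c_0/p^4$, then some randomized algorithm is $(R+32p/\epsilon)$-smooth on $\mathcal G_p$ against an oblivious adversary, and is $(1+\epsilon)$-consistent for every outcome of its random choices.*

*Proof.* The *fallback* is the algorithm of Theorem 2 for $R$ with $\epsilon=1$. Whenever the prediction is found to be wrong, we return to $s$ and run the fallback. So we may assume $0<c_{pred}<\infty$.

For $r<c_{pred}$, a *test of radius $r$* computes the sweep from $\tau=\{s\}$ whose links are the paths of cost at most $r$ in $G-B$. It then walks each chosen link out and back, at total cost at most $2pr$. The test is *silent* if it sees no wrongly predicted edge.

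We claim that the silent radii form a set of measure at most $OPT$, whatever $\eta$ is. Let $g$ denote distance from $s$ in $G-B$, and let $P$ be an optimal path. Let $x$ be the last vertex of $P$ with $g(x)\le r$, and let $xw$ be the next edge. The rest of $P$ lies in $U'$, so a silent test visits $x$ and sees that $xw$ is open. Hence $xw\notin B$, and
$$g(x)\le r<g(w)\le g(x)+c(xw).$$
The intervals $[g(x),g(x)+c(xw))$, over the edges of $P$, have total length at most $OPT$. This proves the claim.

Put $\theta_0=\epsilon c_{pred}/(4p)$. Consider the values $\theta=2^{-i}\theta_0$ in increasing order, from the largest one that is at most $c_{\min}$ up to $\theta_0$. For each, run a test with an independent uniform radius in $[0,\theta]$. If all tests are silent, try $P_{pred}$. The tests cost at most $4p\theta_0=\epsilon c_{pred}$, which gives consistency.

The test for $\theta$ is silent with probability at most $OPT/\theta$. If $\theta>4OPT$, this test is reached only if the previous two were silent, which has probability at most $8OPT^2/\theta^2$. The expected cost of the tests is therefore at most
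$$\sum_{\theta\le4OPT}2p\theta+\sum_{\theta>4OPT}\frac{16p\,OPT^2}{\theta}\le24p\,OPT .$$
The expected cost of trying $P_{pred}$ is at most $2c_{pred}\cdot OPT/\theta_0=8p\,OPT/\epsilon$. The fallback adds at most $R(\eta)OPT$. ∎

We leave open the best dependence on $\eta$ for randomized algorithms.

## 4 Robustness analysis

We now suppose that a bound on the error, or the parameter $k$ of [1], is known in advance.

**Theorem 4.** *Consider $(1+\epsilon)$-consistent algorithms on $\mathcal G_p$.*

*(a) On instances with $\eta\le H$, where $H\ge2$, the best deterministic ratio is $\Omega(p\epsilon^{-1}\log H)$ and $O(p^4\epsilon^{-1}\log H)$.*

*(b) For $k\ge14p$, the best deterministic robustness is $\Omega(p\epsilon^{-1}\log(k/p))$ and $O(p^4\epsilon^{-1}\log k)$.*

*(c) Randomized algorithms achieve $O(p/\epsilon+p^4\log H)$ and $O(p/\epsilon+p^4\log k)$, respectively.*

*Proof.* The profile equal to $r$ on $[1,H]$ and to $\infty$ elsewhere has $\Sigma(R)=(1+\lfloor\log H\rfloor)/r$. Theorems 1–3 then give (a) and, since $\eta\le2k$, all the upper bounds.

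For the lower bound in (b), use the instance of Theorem 1 with $n=\lfloor\log_{14}(k/p)\rfloor$. By (1), some $o_i$ is at most $7/n$. Opening the rungs of $P_i$ forces a ratio of at least $pn/(7\epsilon)$. ∎

For constant error, the regime examined in [1], the dependence on $p$ is linear.

**Theorem 5.** *For every integer $H\ge1$, some deterministic $(1+\epsilon)$-consistent algorithm has ratio $O(pH^2/\epsilon)$ on the instances in $\mathcal G_p$ with $\eta\le H$.*

*Proof.* Given a guess $D$, make $2H+1$ attempts. Each attempt computes the sweep of all trusted links of cost at most $D$, and walks from $s$ to the end of each chosen link and back. It commits the sweep unless a blocked edge interrupts the walk. The total cost is at most $2p(2H+1)^2D$, and at most $H$ attempts are interrupted.

Suppose $D\ge OPT$. Let $P$ be an optimal path and $x$ its last vertex in $\tau$. The edge of $P$ leaving $x$ is trusted. Let $\varphi\le H$ be the number of later edges of $P$ that lie in $B$.

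If $\varphi=0$, an uninterrupted attempt reaches $t$. Otherwise, the part of $P$ from $x$ up to the first of these edges is a trusted link. Committing the sweep removes its end from $U$, so $x$ advances at least that far and $\varphi$ decreases. Hence $t$ is reached, and Lemma 2 completes the proof. ∎

**Theorem 6.** *For a minor-closed class $\mathcal C$, with arbitrary costs and terminals, the following are equivalent.*

1. *Some randomized algorithm has bounded ratio on the instances in $\mathcal C$ with $\eta=1$.*
2. *Some deterministic algorithm is $R$-smooth on $\mathcal C$ for a finite-valued profile $R$.*
3. *$\mathcal C$ omits some $K_{2,q}$.*

*Proof.* Clearly 2 implies 1. The proof of [1, Theorem 14] gives a randomized lower bound of $k$ on $K_{2,k+1}$ with $\eta=1$, so 1 implies 3. If 3 holds, then $\mathcal C\subseteq\mathcal G_p$ for some $p$, and Theorem 2 gives 2. ∎

## A Missing proofs from Section 3

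**Proposition 1.** *SEARCH$(D,T)$ walks $O(p^4D\log T)$. It reaches $t$ if $OPT\le D$ and $\eta\le T/8$.*

We use the rescaled costs. A *step* is an iteration that commits its sweep. There are at most $|V|$ steps and $T$ interruptions, and an iteration discarded in line 4 is followed by one with a smaller due time. So the procedure terminates.

From now on $\tau$ is the final tree, and $W$ is the sum of its edge weights. The set $S_h=\{v\in\tau:\ell(v)\le h\}$ spans a subtree containing $s$. A vertex is *old* at a step if it joined the tree before that step. For $z\ne s$, let $u_z$ be the tail of the link that created $z$.

Consider a step of class $j$, with $a$ and $u$ as in line 1. Evaluate $d$ at line 1 if $a$ is even, and at line 4 if $a$ is odd. For every pending edge $f$ and every vertex $z$ created by the step,
$$\alpha\,(a-\operatorname{due}(f))\le d(u,\operatorname{tail}(f)),\qquad d(u,u_z)\le7p+4\cdot2^j. \tag{4}$$
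For even $a$, the first inequality follows from line 1 and the triangle inequality. For odd $a$, it is the test in line 4. The second inequality holds because the route from $u$ to $u_z$ is a tree path or has just been walked.

### A.1 The weight of the tree

**Lemma 3.** *Let $z$ be created at step $\sigma$, and let $x\in\tau$.*

*(a) If $x$ is not old at $\sigma$, the first edge $f$ of its root path that is not yet in the tree is pending, and $\operatorname{due}(f)\le\ell(x)$.*

*(b) Let $f$ be this edge or, if $x$ is old, any pending edge with tail $x$. Then $\ell(z)-\operatorname{due}(f)\le8\rho(z,x)/\alpha$. In particular, if $x$ is not old, then $\ell(z)-\ell(x)\le8\rho(z,x)/\alpha$.*

*Proof.* (a) The edge $f$ is the first edge of a link committed at $\sigma$ or later. Since $U$ only shrinks, $f$ is pending at $\sigma$. Its head gets label $\operatorname{due}(f)$ and lies on the root path of $x$.

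(b) We may assume $\lambda=\ell(z)-\operatorname{due}(f)\ge1$. Then $f$ does not start the link of $z$, so the tree path from $z$ to $x$ passes through $u_z$ and then $\operatorname{tail}(f)$. If $\sigma$ has class $j$, this gives $\rho(z,x)\ge2^j+\rho(u_z,\operatorname{tail}(f))$. By (3) and (4),
$$\alpha\lambda\le7p+4\cdot2^j+\rho(u_z,\operatorname{tail}(f))+2\le4\rho(z,x)+\alpha/2 .$$
As $\lambda\ge1$, the claim follows. ∎

Each leaf $z$ of $\tau$ had a neighbour in $U$ just after it was created. Take a path from $z$ to $t$ through that set $U$. Stop at its first vertex of $\tau$ after $z$, or at $t$ if there is none. Call the result the *ear* of $z$, and its end $b(z)$. The interior of an ear avoids $\tau$. If $b(z)\ne t$, then $b(z)$ was created after $z$.

Delete a tree edge, leaving subtrees $X$ and $X'$. The set $X'$ together with the interiors of the ears from $X$ to $X'$ is connected. By Lemma 1(a) there are at most $p$ such ears, and likewise at most $p$ from $X'$ to $X$. Summing over the tree edges with their weights gives
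$$\sum_{z:\,b(z)\ne t}\rho(z,b(z))\le2pW. \tag{5}$$

The *successors* of a vertex are its children, or $b(z)$ for a leaf $z$. Let $\nu(h)$ be the largest size of an antichain in $S_h$ whose vertices each have a successor outside $S_h$. Put $N=\sum_{h=0}^{T-1}\nu(h)$.

**Lemma 4.** *We have $N\le2pT$ and $W\le6p^2LT$. The sum of $2^j$ over all steps, where $j$ is the class of the step, is at most $2pLT$.*

*Proof.* **Bounding $W$ by $N$.** For each step $\sigma$ with a given due time $a$, of class $j$, pick the tail $v_\sigma$ of one committed link. We claim that these tails are distinct and form an antichain.

Suppose $\sigma$ precedes $\sigma'$ and their tails are equal or comparable. If $v_{\sigma'}$ is old at $\sigma$, the first edge of its link belongs to the batch of $\sigma$. The head of that edge then leaves $U$ at $\sigma$, which is impossible. Otherwise $v_{\sigma'}$ is a descendant of $v_\sigma$ that is not old. Let $z$ be a child of $v_\sigma$ created at $\sigma$. By (2), $\ell(z)-\ell(v_{\sigma'})\ge2^j$ and $\rho(z,v_{\sigma'})<5\cdot2^j$. This contradicts Lemma 3.

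So there are at most $\nu(h)$ steps with due time $a$, for every integer $h\in[a-2^j,a)$. For fixed $j$ these intervals are disjoint, and there are $L$ classes. Hence $\sum_{\text{steps}}2^j\le LN$. Each step adds weight at most $3p\,2^j$, so
$$W\le3pLN .$$

**Bounding $N$ by $W$.** Fix $h$. A vertex of $S_h$ with a successor outside $S_h$ is adjacent to a component of $G-S_h$ that contains $t$ or a vertex of $\tau$. By Lemma 1(a), each such component accounts for at most $p$ vertices of an antichain.

Let $Y$ be such a component with $t\notin Y$. Take a vertex of $Y\cap\tau$ created as late as possible. Its descendants also lie in $Y$, so we may take it to be a leaf $z$. The end $b(z)$ is $t$ or was created later, so it is not in $Y$. The interior of the ear lies in $Y$, and therefore $b(z)\in S_h$. Thus
$$\nu(h)\le p\,\big(1+|\{z:\ b(z)\neq t,\ \ell(b(z))\le h<\ell(z)\}|\big).$$
Sum over $h$, and apply Lemma 3 and (5):
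$$N\le pT+\frac{16p^2W}{\alpha}\le pT+\frac{48p^3L}{\alpha}N\le pT+\frac N2 .$$
All three bounds follow. ∎

### A.2 The distance walked

Let $u_i$ and $a_i$ be the values chosen in line 1 of iteration $i$. For every iteration but the last, put
$$g_i=d(u_i,u_{i+1})+\alpha(a_{i+1}-a_i),$$
with $d$ evaluated at the start of iteration $i+1$. By the choice in line 1,
$$g_i\le d(u_i,\operatorname{tail}(f))+\alpha(\operatorname{due}(f)-a_i) \tag{6}$$
for every edge $f$ that is then pending with due time at most $T$. We bound $\sum_ig_i^+$, where $g^+=\max(g,0)$.

If iteration $i$ is discarded, its own edge remains pending, so $g_i\le0$.

Otherwise let $j$ be its class, and let $z_i$ be the end of one of its chosen links. Let $b_i$ be a child of $z_i$ of least label, or $b(z_i)$ if $z_i$ is a leaf of $\tau$.

If $b_i=t$, then $z_i$ is a leaf adjacent to the final set $U$. By Lemma 1(a) this happens at most $p$ times, and each time $g_i=O(\alpha T)$.

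If $b_i\ne t$, then $b_i$ is created later. Apply (6) to the first missing edge of its root path. The tail of this edge lies on the tree path from $z_i$ to $b_i$, so
$$g_i\le8p\,2^j+\rho(z_i,b_i)+2+\alpha\,(\ell(b_i)-\ell(z_i))^+ .$$
By (5), the terms $\rho(z_i,b_i)$ sum to at most $(2p+1)W$. For each $h$, the vertices $z_i$ with $\ell(z_i)\le h<\ell(b_i)$ are leaves of the subtree on $S_h$ and have successors outside it. There are at most $\nu(h)$ of them, so the last terms sum to at most $\alpha N$. Lemma 4 now gives
$$\sum_ig_i^+=O(p\alpha T).$$

By telescoping, the walks in line 1 cost at most $\sum_ig_i^++\alpha T=O(p\alpha T)$.

Each discard in line 4 is followed by a decrease of $a_i$. The number of these discards is therefore at most
$$T+\sum_i(a_{i+1}-a_i)^+\le T+\frac1\alpha\sum_ig_i^+=O(pT).$$
All discarded iterations have class $0$, so line 3 costs $O(p^3T)$ over them. Over all steps it costs $O(p^3LT)$, by Lemma 4. A last iteration that reaches $t$, or the return to $s$, adds $O(p^2T)$.

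The total is $O(p\alpha T)$, which is $O(p^4D\log T)$ in the original units.

### A.3 Reaching the destination

Suppose that $OPT\le T/100$ and $\eta\le T/8$, but $t$ is not reached. There are fewer than $T$ interruptions, so at the end every pending edge has due time greater than $T$. Let $P$ be an optimal path. We show that the drift between fronts rarely affects $P$, and that at all other times the wave advances along $P$.

A *junction* is an ordered pair $(x,y)$ of vertices of $P\cap\tau$, with $\ell(x)\le\ell(y)$ and no vertex of $\tau$ between them on $P$. They may occur on $P$ in either order. At the step that creates $y$, define an edge $f(x,y)$ as follows.

- If $x$ is not old, it is the edge given by Lemma 3(a).
- If $x$ is old, it is the first edge of $P$ from $x$ towards $y$. This edge is pending, because $y\in U$ and no vertex of $\tau$ lies between.

An integer $h$ is *bad* if $\operatorname{due}(f(x,y))\le h<\ell(y)$ for some junction $(x,y)$. Otherwise it is *good*.

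**Lemma 5.** *There are at most $2OPT+T/4$ bad integers.*

*Proof.* First consider junctions whose subpath of $P$ has inner vertices. The interiors of these subpaths are disjoint connected sets outside $\tau$. At most $p$ of them join the two sides of any tree edge, and each subpath gives at most two junctions. So the values $\rho(x,y)$ sum to at most $2pW$. By Lemma 3(b), these junctions account for at most $16pW/\alpha$ bad integers.

Next consider a junction where $xy$ is an edge of $P$, and where $f=f(x,y)$ has $\operatorname{due}(f)<\ell(y)$. At the step that creates $y$, put
$$\Delta=d(u,\operatorname{tail}(f)),\qquad\mu=\Delta/\alpha .$$
By (4), $\mu\ge\ell(y)-\operatorname{due}(f)\ge1$. Junctions with $c(xy)>\mu$ therefore account for at most $2OPT$ bad integers.

Call the remaining junctions, those with $c(xy)\le\mu$, *tight*. They satisfy
$$\ell(x)>\ell(y)-7\mu. \tag{7}$$
Indeed, if $x$ is not old, then $\ell(x)\ge\operatorname{due}(f)$. If $x$ is old, then $f=xy$, and its class $j$ has $2^j\le2\mu$, so (2) applies.

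Give each tight junction the interval $[\ell(y)-2\mu,\ell(y)]$. It contains $[h,h+1]$ for every $h$ that the junction makes bad. Any finite family of intervals has a pairwise disjoint subfamily covering at least half the measure of its union. *Select* such a subfamily. Then the tight junctions account for at most $4\sum\mu$ bad integers, where the sum is over selected junctions.

Say that a selected junction *covers* the integers $h$ with
$$\ell(y)-\Delta/10\le h\le\ell(y)-7\mu .$$
There are at least $\Delta/20$ of these. They are nonnegative, since $\Delta\le2\ell(y)$ by (3). For such an $h$, (7) shows that $x$ and $y$ lie in components $X$ and $Y$ of $\tau-S_h$, possibly equal.

*Claim: each triple $(h,X,Y)$ arises from at most one selected junction.*

Suppose it arises from both $(x',y')$ and $(x,y)$. Their intervals are disjoint, so we may assume
$$\ell(x')\le\ell(y')<\ell(y)-2\mu .$$
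Put $r=\ell(y)-h\le\Delta/10$. Take any two vertices with labels at most $\ell(y)$ in one component of $\tau-S_h$. The tree path between them has weight at most $2r-2$, and so cost at most $2r$. Consider the step that creates $y$, and let $j$ be its class.

The vertex $y'$ is old. Otherwise Lemma 3 would give $2\mu<\ell(y)-\ell(y')\le16r/\alpha\le1.6\mu$.

The vertex $x'$ is old too. Otherwise let $f'$ be its edge from Lemma 3(a). By (4), $d(u,\operatorname{tail}(f'))>2\Delta$. But if the root of $X$ is not old then $f'=f$, and if it is old then both tails lie in $X$. Either way $d(u,\operatorname{tail}(f'))\le\Delta+2r<2\Delta$.

So the roots of $X$ and $Y$ are old. It follows that $\operatorname{tail}(f)\in X$, that $u_y\in Y$, and that $2^j\le r$. The edge $x'y'$ has already been seen open. It costs at most $r$, because $(x',y')$ is tight and covers $h$. The route $u,\ u_y,\ y',\ x',\ \operatorname{tail}(f)$ now gives
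$$\Delta\le(7p+4r)+2r+r+2r\le7p+0.9\Delta .$$
This contradicts $\Delta\ge\alpha$, and proves the claim.

Every component of $\tau-S_h$ is adjacent to the connected set $S_h$. Since $G\in\mathcal G_p$, each component $X$ is adjacent in $G$ to at most $p$ other components. The number of components, summed over all $h\ge0$, equals $W$. The claim therefore gives $\sum\Delta/20\le(p+1)W$, and so $4\sum\mu\le120pW/\alpha$.

Altogether there are at most $2OPT+136pW/\alpha$ bad integers. By Lemma 4, $136pW/\alpha\le T/4$. ∎

We will use the following consequence of the definitions.

**(∗)** *Let $h\le T$ be good, and let $x\in P\cap S_h$. Suppose that the next vertex $y$ of $\tau$ on $P$, towards $t$, has label greater than $h$ or does not exist. Then the edge $e$ of $P$ leaving $x$ has $\operatorname{due}(e)>h$. It is pending from just after the creation of $x$ until the later step that creates $y$, or until the end if there is no $y$.*

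Indeed, if $y$ does not exist, then $e$ is pending at the end, so $\operatorname{due}(e)>T$. Otherwise $\operatorname{due}(f(x,y))>h\ge\ell(x)$. By Lemma 3(a), $x$ is then old when $y$ is created, and $f(x,y)=e$.

Starting from $s$, cut $P$ greedily into *pieces*. A *long* piece is a single edge of cost greater than $1$. A *short* piece is a maximal subpath of cost at most $1$ in which only the first edge may lie in $B$. A short piece ends at $t$, or before an edge of $B$, or before an edge that would raise its cost above $1$. So there are at most $1+\eta+2OPT$ short pieces. All edges of a short piece after the first are trusted at all times.

List the vertices of $P\cap\tau$ in order from $s$. Let $x(h)$ be the last vertex of the longest initial segment of this list that lies in $S_h$. Let $e(h)$ be the edge of $P$ leaving $x(h)$. As $h$ grows, $e(h)$ never moves back.

**Lemma 6.** *Let $a<T$ be odd, and let $a-1$ and $a$ be good. Then $e(a-1)$ and $e(a)$ do not lie in the same short piece.*

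*Proof.* Suppose both lie in the short piece $Q$. Let $x$ be the last vertex of the list, up to $x(a)$, with label at most $a-1$. The edge $e$ of $P$ leaving $x$ lies in $Q$, so it has class $0$ and $\operatorname{due}(e)\le a$.

By (∗) with $h=a$, we have $x\ne x(a)$. So $x$ is followed in the list by vertices $y_1,\dots,y_m=x(a)$, all of label $a$. By (∗) with $h=a-1$, the edge $e$ has due time $a$ and is pending at the step $\sigma$ that creates $y_1$. The piece $Q$ and the link of $y_1$ give a trusted path of cost at most $2$ from $x$ to $u_{y_1}$. Hence $e$ belongs to the batch of $\sigma$.

All the $y_i$ are created at $\sigma$. To see this, let $y$ and $y^*$ be consecutive among them, and suppose $y$ is created strictly earlier. Since $a-1$ is good, $f(y^*,y)$ has due time $a$, so it is the first edge of the link of $y^*$. The two links and $Q$ join its tail to $u_y$ by a path of cost at most $3$. This path is trusted at the step that creates $y$, because the later edges of a committed link are open and predicted open. So $f(y^*,y)$ belongs to the batch of that step, and $y^*$ leaves $U$ at that step. It cannot be created later, a contradiction.

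Let $w$ be the vertex of $P$ after $x(a)$. By (∗) with $h=a$, we have $w\in U$ after $\sigma$. At the start of $\sigma$, the subpath of $Q$ from $x$ to $w$ has no old vertex other than $x$. It is thus a trusted link of cost at most $1$ that starts with $e$. By Lemma 1(b), $w$ leaves $U$ at $\sigma$, a contradiction. ∎

Finally, count the $T/2$ pairs $(a-1,a)$ with $a<T$ odd.

- By Lemma 5, at most $2OPT+T/4$ pairs contain a bad integer.
- If $h$ is good and $e(h)$ is a long piece of class $j$, then $\ell(x(h))\le h<\operatorname{due}(e(h))$ by (∗). By (2), a long piece $e$ occurs in this way for at most $3\cdot2^j\le6c(e)$ values of $h$. So at most $6OPT$ good pairs have $e(a-1)$ in a long piece.
- By Lemma 6, each short piece contains $e(a-1)$ for at most one good pair. This gives at most $1+\eta+2OPT$ pairs.

Hence
$$\frac T2\le\frac T4+10\,OPT+\eta+1\le\frac T4+\frac T{10}+\frac T8+1,$$
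which is false for $T\ge64$. So the procedure reaches $t$, and Proposition 1 is proved. ∎
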